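# Completely positive representations without auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that auxiliary variables can be removed from completely positive (CP) representations. For a pointed closed convex cone $\mathcal K\subseteq\mathbb R^n$, every projection of a bounded affine section of the CP cone over $\mathcal K$ is a slice (an affine preimage) of the CP cone over $\mathcal K\times\mathbb R^m_+$. Here $m=O(n^2)$, and this order is optimal. With no restriction on size, the slices of ordinary CP cones are exactly the closed projections of their affine sections. Over products of second-order cones, or over semidefinite cones, the slices are exactly the closed convex semialgebraic sets. The latter statement also holds for cones of separable bipartite matrices.

**Keywords:** Copositive programming; Quadratically constrained quadratic programs; Extended formulations; Separable states

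## 1. Introduction

Let $F\subseteq\mathbb R^n$ be the feasible set of a quadratically constrained quadratic program (QCQP), and suppose that $F$ is nonempty and bounded. Minimizing a quadratic function over $F$ amounts to minimizing a linear function over $\mathcal C'(F):=\operatorname{conv}\{(x,xx^T)\mid x\in F\}$. Extending Burer's work on mixed-binary programs [4], Burer and Dong [5] described this set by means of the cone
$$\mathcal C(\mathcal K):=\operatorname{cone}\{ww^T\mid w\in\mathcal K\}$$
of completely positive (CP) matrices over $\mathcal K$. Their $\mathcal K$ is either a product of second-order cones or the product of a semidefinite cone and an orthant. Peña et al. [15] gave related descriptions using CP tensors.

Such descriptions are lifts in the sense of [9]. They present a set $S$ as a *shadow* of a cone $\mathcal C$,
$$S=\pi(\mathcal C\cap H),\tag{1}$$
where $H$ is an affine subspace and $\pi$ is an affine map. The lift is *bounded* if $\mathcal C\cap H$ is nonempty and bounded. The coordinates that $\pi$ forgets are auxiliary variables. A description without them presents $S$ as a *slice* of $\mathcal C$,
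$$S=\{x\in H\mid A(x)\in\mathcal C\},\tag{2}$$
where $A$ is an affine map and $H$ is now an affine subspace of the original space.

We ask whether CP representations need their auxiliary variables. To our knowledge, the question has not been raised, perhaps because the familiar cones suggest that they do. Removing such variables from a linear system can increase its size exponentially, and the set $\{x_1^4+x_2^4\le1\}$ is a shadow of a semidefinite cone but a slice of none [10].

In this paper, we show that CP cones behave differently.

- If $\mathcal K\subseteq\mathbb R^n$ is a pointed closed convex cone, then every set with a bounded lift over $\mathcal C(\mathcal K)$ is a slice of $\mathcal C(\mathcal K\times\mathbb R^m_+)$ with $m=O(n^2)$ (Corollary 1). The order $n^2$ is needed already for polygons (Theorem 4).
- A set is a slice of some $\mathcal C(\mathbb R^N_+)$ if and only if it is a closed shadow of some $\mathcal C(\mathbb R^n_+)$ (Theorem 5). This fails for the dual cones of copositive matrices (Proposition 9).
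- The slices of the cones used in [5] are exactly the closed convex semialgebraic sets (Theorem 6). Moreover, every nonempty compact convex semialgebraic set is affinely isomorphic to a cross-section of the separable states of a bipartite quantum system (Corollary 3).

Earlier work identifies particular ways in which these cones are complicated. After Scheiderer [17] found convex semialgebraic sets that are not shadows of semidefinite cones, the same property was established for the separable states outside the smallest dimensions [7], for $\mathcal C(\mathbb R^n_+)$ with $n\ge5$ [2], and for CP cones over symmetric cones of rank at least five [13]. The last result is obtained by exhibiting one specific slice. Facial exposedness of CP cones over symmetric cones is classified in [14]. Our results do not recover these dimension thresholds, but they determine all the slices that occur as the dimension grows.

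### 1.1. Notation and terminology

We write $\mathcal S^n_+$ for the real positive semidefinite cone and $\operatorname{cone}Z$ for the set of finite nonnegative combinations of points of $Z$. The half-line $\mathbb R_+$ counts as a second-order cone. We allow $H=\emptyset$ in (2). Note that a slice of a slice of $\mathcal C$ is a slice of $\mathcal C$.

For $k\ge2$, let $\mathcal C_k(Z):=\operatorname{cone}\{w^{\otimes k}\mid w\in Z\}$, so that $\mathcal C(Z)=\mathcal C_2(Z)$. A homogeneous polynomial map $q$ of degree $k$ determines a unique linear map $M\mapsto q[M]$ on symmetric $k$-tensors with $q[w^{\otimes k}]=q(w)$.

Suppose that $\mathcal C=\mathcal C_k(Z)$ in (1). Write $H=\{M\mid\mathcal E(M)=c\}$ and $\pi=\pi_0+x_0$ with $\mathcal E,\pi_0$ linear, and put $q(w):=(\pi_0(w^{\otimes k}),\mathcal E(w^{\otimes k}))$. Then
$$S=\{x\mid (x-x_0,c)\in\operatorname{cone}q(Z)\}.\tag{3}$$

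A pointed closed convex cone $\mathcal K$ admits a linear function $h$ that is positive on $\mathcal K\setminus\{0\}$. The base $\{w\in\mathcal K\mid h(w)=1\}$ is compact, so $\mathcal C_k(\mathcal K)$ also has a compact base and is closed. We will often use the following standard observation.

**Proposition 1.** *Let $\mathcal K'$ be a pointed closed convex cone, let $R$ be an injective linear map, and let $\mathcal K=R^{-1}(\mathcal K')$. Then $\mathcal C_k(\mathcal K)=\{M\mid R^{\otimes k}M\in\mathcal C_k(\mathcal K')\}$.*

**Proof.** One inclusion is clear. Suppose that $R^{\otimes k}M=\sum_i v_i^{\otimes k}$ with $v_i\in\mathcal K'\setminus\{0\}$. Let $h$ be positive on $\mathcal K'\setminus\{0\}$, and let $\ell$ be any linear function vanishing on the range of $R$. Applying $h^{k-2}\ell^2$ to both sides gives $\ell(v_i)=0$. Hence $v_i=Rw_i$ with $w_i\in\mathcal K$, and $M=\sum_iw_i^{\otimes k}$. □

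### 1.2. Key results from the literature

Our link to QCQPs is the construction of Burer and Dong, which we state in homogeneous form.

**Theorem 1** ([5, Propositions 1 and 2]). *Let $F\subseteq\mathbb R^n$ be nonempty, contained in the unit ball, and defined by $r$ quadratic inequalities. There is a compact convex subset $\mathcal L$ of the unit ball of $\mathbb R^{n+1}$, invariant under $w_{n+1}\mapsto-w_{n+1}$, such that:*

1. *$F$ is the projection of $\{w\in\mathcal L\mid\|w\|=1\}$ onto the first $n$ coordinates;*
2. *$\mathcal K_F:=\operatorname{cone}(\{1\}\times\mathcal L)$ is the preimage of a product of $r+1$ second-order cones under an injective linear map.*

The variable $w_{n+1}$ happens to be easy to remove:
$$(x,X)\in\mathcal C'(F)\iff\begin{pmatrix}1&x^T&0\\x&X&0\\0&0&1-\operatorname{trace}X\end{pmatrix}\in\mathcal C(\mathcal K_F).\tag{4}$$
For the forward direction, average over the two signs of $w_{n+1}$. For the converse, the trace forces $\|w\|=1$ for every vector $(1,w)$ in a decomposition of the matrix. However, this symmetry does not remove $X$ when we want $\operatorname{conv}F$, nor the variables that reduce a polynomial problem to a QCQP.

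For the lower bound, we need one result on polygons.

**Theorem 2** ([12, Theorem 1.3]). *A convex polygon with $v$ vertices on a circle is a projection of a polytope with at most $24\sqrt v$ facets.*

## 2. Representation with an additional orthant

In this section, we prove the elimination result. We allow any order $k\ge2$ because Section 4 requires $k=4$. Fix a pointed closed convex cone $\mathcal K\subseteq\mathbb R^n$ and a homogeneous polynomial map $q:\mathbb R^n\to\mathbb R^p$ of degree $k$ such that
$$q[M]\ne0\quad\text{for all nonzero }M\in\mathcal C_k(\mathcal K).\tag{5}$$
Our goal is to express $\operatorname{cone}q(\mathcal K)$ as a slice.

The difficulty is that $b=q[M]$ does not determine $M$. We will adjoin finitely many rays to $\mathcal K$, on which an extension of $q$ vanishes, and use their weights to cancel the undetermined part of $M$. The idea is suggested by masking in cryptography, where a computation is randomized so that any few of its wires reveal nothing [11].

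Assume $\mathcal K\neq\{0\}$, and let $h$ be positive on $\mathcal K\setminus\{0\}$. Choose $g_1,\dots,g_L\in\mathcal K$ with $h(g_a)=1$ such that the $g_a^{\otimes k}$ form a basis of the span of $\mathcal C_k(\mathcal K)$. Put $q_a:=q(g_a)$. Since (2) permits linear equations, we may replace $\mathbb R^p$ by the span of the $q_a$. Thus $p\le L\le n^k$.

Let $J:=3k^3$, and let $\theta_j:=j^{k^2}$ for $j=0,\dots,J$. We introduce the long vector
$$u=(w,t,s,z,y)\in\mathbb R^n\times\mathbb R\times\mathbb R^L\times\mathbb R\times\mathbb R^p,$$
and write $\bar w:=(w,0,0,0,0)$. With $e_a$ the $a$th unit vector, the new rays are generated by
$$u_{aj}:=(g_a,\ j,\ \theta_je_a,\ \theta_j^2,\ j^{1-k}q_a)\qquad(a=1,\dots,L;\ j=1,\dots,J).$$

**Proposition 2.** *There are real numbers $\nu_1,\dots,\nu_J$ such that, whenever $\sum_a\gamma_aq_a=0$,*
$$\sum_{a,j}\gamma_a\nu_j\,u_{aj}^{\otimes k}=\sum_a\gamma_a\,\bar g_a^{\otimes k}.$$

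**Proof.** Assign the weights $0,1,k^2,2k^2,1-k$ to the coordinates in $w,t,s,z,y$, respectively. An entry of $u^{\otimes k}$ is a monomial of degree $k$. Its value at $u_{aj}$ is $j^i$ times a number independent of $j$, where $i$ is the total weight.

All total weights lie in $[-k(k-1),2k^3]$, which contains at most $J$ integers. By the invertibility of Vandermonde matrices, we can choose $\nu$ so that $\sum_j\nu_jj^i$ is $1$ for $i=0$ and $0$ for every other integer $i$ in this interval. The identity then holds in all entries of nonzero weight, where both sides vanish.

Now consider a monomial of weight zero. It has no factor from $s$ or $z$, since its weight would otherwise be at least $k^2-(k-1)^2$. If it has $c$ factors from $y$, then it has $(k-1)c$ factors $t$, so $kc\le k$. If $c=0$, the monomial involves only $w$, and the two sides agree. If $c=1$, it is $t^{k-1}y_l$ for some $l$. The left side is then $\sum_a\gamma_a(q_a)_l=0$, and the right side is also zero. □

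Next, we enclose $\mathcal K$ and the new rays in a cone with few inequalities. Put $\sigma:=\sum_as_a$ and $\ell_j(u):=z-2\theta_j\sigma+\theta_j^2h(w)$. For a constant $\Lambda>0$, let $\hat{\mathcal K}$ be the set of $u$ satisfying
$$w\in\mathcal K,\qquad s\ge0,\qquad(h(w),\sigma,z)\in\operatorname{cone}\{(1,\theta_j,\theta_j^2)\mid j=0,\dots,J\},\tag{6}$$
$$|t-jh(w)|\le\Lambda\ell_j(u)\qquad(j=0,\dots,J),\tag{7}$$
$$\Big\|\big(\theta_jw,\ \theta_jj^{k-1}y\big)-\sum_as_a(g_a,q_a)\Big\|_\infty\le\Lambda\ell_j(u)\qquad(j=1,\dots,J).\tag{8}$$

At $u_{ai}$, we have $\ell_j=(\theta_i-\theta_j)^2$. This is positive unless $j=i$, in which case the left sides of (7) and (8) vanish. At $\bar w$ with $w\in\mathcal K$, we have $\ell_j=\theta_j^2h(w)$. There the left side of (7) vanishes for $j=0$, and all other left sides are bounded by a constant times $h(w)$. We may therefore fix $\Lambda$ so large that $\hat{\mathcal K}$ contains every $u_{aj}$ and every $\bar w$ with $w\in\mathcal K$.

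**Proposition 3.** *We have $h(w)>0$ for every nonzero $u\in\hat{\mathcal K}$. The form*
$$f(u):=h(w)^{k-2}\big(h(w)z-\|s\|^2\big)$$
*is nonnegative on $\hat{\mathcal K}$. If $u\in\hat{\mathcal K}$ and $f(u)=0$, then $t=0$ or $u$ is a positive multiple of some $u_{aj}$.*

**Proof.** If $h(w)=0$, then (6) gives $w=0$, $s=0$ and $z=0$, after which (7) and (8) give $t=0$ and $y=0$. So we may assume that $h(w)=1$.

By (6), $z\ge\sigma^2\ge\|s\|^2$. By strict convexity of the parabola, the first inequality is tight only if $(\sigma,z)=(\theta_j,\theta_j^2)$ for some $j$. The second is tight only if $s$ has at most one nonzero entry. Thus $f(u)=0$ implies $\ell_j(u)=0$ and $s=\theta_je_a$ for some $j$ and $a$. Now (7) gives $t=j$, and if $j\ge1$, then (8) gives $u=u_{aj}$. □

We can now write down the slice.

**Theorem 3.** *Let $\mathcal K\subseteq\mathbb R^n$ be a pointed closed convex cone, and let $q$ be a homogeneous polynomial map of degree $k\ge2$ satisfying (5). Then $\operatorname{cone}q(\mathcal K)$ is a slice of $\mathcal C_k(\mathcal K\times\mathbb R^m_+)$, where $m=O(n^k)$ and the implied constant depends only on $k$.*

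**Proof.** Choose linear functions $c_a$ on $\mathbb R^p$ with $\sum_ac_a(b)q_a=b$. For $M=\sum_a\mu_ag_a^{\otimes k}$, put $\gamma_a(M):=c_a(q[M])-\mu_a$. These functions are linear in $M$, and $\sum_a\gamma_a(M)q_a=0$.

By (5), the image of a compact base of $\mathcal C_k(\mathcal K)$ under $q[\cdot]$ is a compact convex set missing the origin. Some linear function $\rho$ is positive on it. After scaling $\rho$, we have
$$|\gamma_a(M)\nu_j|\le\rho(q[M])\quad\text{for all }M\in\mathcal C_k(\mathcal K)\text{ and all }a,j.\tag{9}$$
Define the linear map
$$B(b):=\sum_ac_a(b)\,\bar g_a^{\otimes k}+\rho(b)\sum_{a,j}u_{aj}^{\otimes k}.$$
We claim that $b\in\operatorname{cone}q(\mathcal K)$ if and only if $B(b)\in\mathcal C_k(\hat{\mathcal K})$.

Suppose first that $b=q[M]$ with $M=\sum_iw_i^{\otimes k}$ and $w_i\in\mathcal K$. By Proposition 2,
$$B(b)=\sum_i\bar w_i^{\otimes k}+\sum_{a,j}\big(\rho(b)+\gamma_a(M)\nu_j\big)u_{aj}^{\otimes k}.$$
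The coefficients are nonnegative by (9), so $B(b)\in\mathcal C_k(\hat{\mathcal K})$.

Conversely, suppose that $B(b)=\sum_iu_i^{\otimes k}$ with $u_i=(w_i,t_i,\dots)\in\hat{\mathcal K}$. The form $f$ vanishes at every $\bar g_a$ and every $u_{aj}$. Hence $f[B(b)]=0$, and so $f(u_i)=0$ for all $i$. Consider $\hat q(u):=q(w)-t^{k-1}y$. We have $\hat q(\bar g_a)=q_a$ and $\hat q(u_{aj})=0$. Proposition 3 therefore yields
$$b=\hat q[B(b)]=\sum_i\hat q(u_i)=\sum_{i:\,t_i=0}q(w_i)\in\operatorname{cone}q(\mathcal K).$$
This proves the claim.

Apart from $w\in\mathcal K$, the system (6)–(8) consists of
$$m=L+3(J+1)+2J(n+p)=O(n^k)$$
linear inequalities. Let $R$ send $u$ to $w$ together with the slacks of these inequalities, so that $\hat{\mathcal K}=R^{-1}(\mathcal K\times\mathbb R^m_+)$. A vector in the kernel of $R$ lies in $\hat{\mathcal K}$ and has $w=0$, so it is zero by Proposition 3. Proposition 1 completes the proof. □

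**Corollary 1.** *Let $\mathcal K\subseteq\mathbb R^n$ be a pointed closed convex cone. Every set with a bounded lift over $\mathcal C(\mathcal K)$ is a slice of $\mathcal C(\mathcal K\times\mathbb R^m_+)$ with $m=O(n^2)$.*

**Proof.** Use (3). A nonzero $M\in\mathcal C(\mathcal K)$ with $\mathcal E(M)=0$ would be a recession direction of $\mathcal C(\mathcal K)\cap H$. Hence (5) holds. □

Applying this to (4), and then using Proposition 1, we obtain the following.

**Corollary 2.** *Let $F\subseteq\mathbb R^n$ be nonempty, bounded, and defined by $r$ quadratic inequalities. Every affine image of $\mathcal C'(F)$, and in particular $\operatorname{conv}F$, is a slice of $\mathcal C(\mathcal K\times\mathbb R^m_+)$, where $\mathcal K$ is a product of $r+1$ second-order cones and $m=O(n^2)$.*

## 3. Representation with ordinary completely positive matrices

When $\mathcal K=\mathbb R^n_+$, Corollary 1 stays within the family of ordinary CP cones. For example, consider a nonempty set $\{x\in\mathbb R^n_+\mid Ax=b,\ x_j\in\{0,1\}\ (j\in I)\}$ whose linear constraints define a polytope and imply $x_j\le1$ for $j\in I$. Its convex hull has a bounded lift over $\mathcal C(\mathbb R^{n+1}_+)$ by [4]. Every projection of this hull is therefore a slice of a CP cone of order $O(n^2)$. In particular, the traveling salesman polytope is a slice of a CP cone of polynomial order.

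We first show that the quadratic growth cannot be avoided. The counting argument follows Fiorini et al. [8].

**Theorem 4.** *For all large $n$, there is a polygon $P$ with a bounded lift over $\mathcal C(\mathbb R^n_+)$ and the following property. If $P$ is a slice of $\mathcal C(\mathcal K')$, where $\mathcal K'\subseteq\mathbb R^N$ is a semialgebraic cone defined over $\mathbb Q$, then $N\ge n^2/60$.*

**Proof.** Let $v:=\lfloor(n(n-1)/48)^2\rfloor$. Let $P$ have $v$ vertices on the unit circle, with first coordinates algebraically independent over $\mathbb Q$. By Theorem 2, $P$ is an affine image of a polytope $\{\xi\in H_0\mid\xi\ge0\}$, where $H_0$ is an affine subspace and $\xi=(\xi_{ij})_{i<j}$ has $\binom n2$ coordinates.

Let $M(\xi)$ be the symmetric matrix with off-diagonal entries $\xi_{ij}$ and all diagonal entries equal to a large constant. For $\xi$ in the polytope, $M(\xi)$ is the sum of $\sum_{i<j}\xi_{ij}(e_i+e_j)(e_i+e_j)^T$ and a nonnegative diagonal matrix. Hence, for $\xi\in H_0$, we have $M(\xi)\in\mathcal C(\mathbb R^n_+)$ if and only if $\xi\ge0$. This gives the bounded lift.

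Now suppose that $P=\{x\mid A_0+x_1A_1+x_2A_2\in\mathcal C(\mathcal K')\}$, and let $\mathbb F$ be the field generated by the entries of the $A_i$. By Carathéodory's theorem and quantifier elimination, the first coordinates of the extreme points of $P$ form a semialgebraic set defined over $\mathbb F$. This set is finite, so its elements are algebraic over $\mathbb F$. Comparing transcendence degrees gives
$$\tfrac32N(N+1)\ge v=(1-o(1))\,n^4/2304.$$
Since $\tfrac32\cdot2304<60^2$, the bound follows. □

Next, we drop the boundedness assumption, at the cost of losing the size estimate. Call $Z\subseteq\mathbb R^n_+$ *piecewise polyhedral* if it is a finite union of polyhedral cones. We need two propositions, the first of which is well known.

**Proposition 4.** *If a quadratic form $f$ is nonnegative on a piecewise polyhedral set $Z$, then its zero set in $Z$ is piecewise polyhedral.*

**Proof.** Each zero lies in the relative interior of a face $G$ of one of the cones. It is a local minimizer of $f$ on the span of $G$, so $f$ is positive semidefinite on that span. The zeros in $G$ then form the intersection of $G$ with a subspace, and there are finitely many faces. □

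**Proposition 5.** *Let $q$ be a homogeneous quadratic map, and let $Z$ be piecewise polyhedral. There are a piecewise polyhedral $Z'\subseteq Z$ and a finite set $D$ of nonzero vectors such that $q(w)\neq0$ on $Z'\setminus\{0\}$ and*
$$\operatorname{cl}\operatorname{cone}q(Z)=\operatorname{cl}\operatorname{cone}\big(q(Z')\cup D\big).$$

**Proof.** Write $q(\cdot,\cdot)$ for the symmetric bilinear map associated with $q$, and start with $D=\emptyset$. Suppose that one of the cones $G$ making up $Z$ contains some $v\ne0$ with $q(v)=0$. Then
$$q(w+\tau v)=q(w)+2\tau q(w,v).\tag{10}$$
Dividing by $\tau$ and letting $\tau\to\infty$ shows that the polyhedral cone $q(G,v)$ lies in $\operatorname{cl}\operatorname{cone}q(G)$. On the other hand, $G$ is pointed, so each of its points equals $w+\tau v$ with $\tau\ge0$ and $w$ in a proper face of $G$.

By (10), the closed conic hull is therefore unchanged if we replace $G$ by its proper faces and add finitely many nonzero generators of $q(G,v)$ to $D$. Each step replaces a cone by finitely many cones of smaller dimension, so the process terminates. □

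**Theorem 5.** *A set is a slice of $\mathcal C(\mathbb R^N_+)$ for some $N$ if and only if it is closed and is a shadow of $\mathcal C(\mathbb R^n_+)$ for some $n$.*

**Proof.** A slice (2) is closed. It is also a shadow: write $x=x^+-x^-$, and append $x^+$ and $x^-$ to $A(x)$ as diagonal entries.

Conversely, let $S=\pi(\mathcal C(Z)\cap H)$ be nonempty and closed, with $Z=\mathbb R^n_+$. We begin with facial reduction [3]. If $H$ misses the relative interior of $\mathcal C(Z)$, then $\mathcal C(Z)\cap H$ lies in a supporting hyperplane that does not contain $\mathcal C(Z)$ [16, Theorem 11.6]. This hyperplane corresponds to a quadratic form that is nonnegative on $Z$. Replace $Z$ by the zero set of the form in $Z$. This preserves $\mathcal C(Z)\cap H$, lowers the dimension of $\mathcal C(Z)$, and keeps $Z$ piecewise polyhedral by Proposition 4.

After finitely many steps, $H$ meets the relative interior of $\mathcal C(Z)$. Then (3) and [16, Theorems 6.6 and 6.7] give
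$$S=\operatorname{cl}S=\{x\mid(x-x_0,c)\in\mathcal T\},\qquad\mathcal T:=\operatorname{cl}\operatorname{cone}q(Z).$$
It suffices to show that $\mathcal T$ is a slice. By composing $q$ with the quotient map modulo $\mathcal T\cap-\mathcal T$, we may assume that $\mathcal T$ is pointed. We may also assume that $\mathcal T\ne\{0\}$.

Take $Z'$ and $D$ from Proposition 5. Write the nonzero cones making up $Z'$ as $V_i\mathbb R^{n_i}_+$, where the columns of $V_i$ are nonnegative and nonzero. Define
$$q'(\xi,\eta):=\sum_iq(V_i\xi_i)+\sum_{d\in D}\eta_d^2\,d.$$
For nonzero $(\xi,\eta)\ge0$, all terms lie in $\mathcal T$ and at least one is nonzero. Since $\mathcal T$ is pointed, $q'$ satisfies (5) on the orthant. The conic hull of its values there is $\operatorname{cone}(q(Z')\cup D)$. By Theorem 3, this cone is a slice of an ordinary CP cone. In particular, it is closed, and so it equals $\mathcal T$. □

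The map $M\mapsto(I,-I)M(I,-I)^T$ sends $\mathcal C(\mathbb R^{2n}_+)$ onto $\mathcal S^n_+$. Thus Theorem 5 applies to every closed shadow of a semidefinite cone.

## 4. Representation with second-order and semidefinite cones

In this section, we determine the slices of the cones used in [5]. The first step combines Theorems 1 and 3.

**Proposition 6.** *For each $k\ge2$, every closed convex semialgebraic set $S$ is a slice of $\mathcal C_k(\mathcal K)$ for some product $\mathcal K$ of second-order cones.*

**Proof.** Assume $S\neq\emptyset$. Then $S$ is a slice of $\operatorname{cl}\operatorname{cone}(\{1\}\times S)$, and hence of the quotient $\mathcal T$ of this cone by its lineality space. The cone $\mathcal T$ has a compact convex semialgebraic base $S_0$.

A closed semialgebraic set is a finite union of sets defined by non-strict polynomial inequalities [1, Theorem 2.7.2]. So $S_0=\{b\mid\max_i\min_jp_{ij}(b)\ge0\}$ for finitely many polynomials $p_{ij}$. Introduce a variable for each intermediate result in the evaluation of this expression. Each operation can be imposed by constraints of degree at most two. For instance, $\zeta=\max(\alpha,\beta)$ means that $\zeta\ge\alpha$, $\zeta\ge\beta$ and $(\zeta-\alpha)(\zeta-\beta)=0$. The new variables depend continuously on $b$, so $S_0$ is a projection of a compact QCQP feasible set $F$.

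After scaling $F$, Theorem 1 gives a linear map $P$ with $S_0=\{Pw\mid w\in\mathcal L,\ \|w\|=1\}$. Put
$$q(w_0,w):=\big(w_0^{k-1}Pw,\ w_0^{k-2}(w_0^2-\|w\|^2)\big).$$
For nonzero $M\in\mathcal C_k(\mathcal K_F)$, the vector $q[M]$ is a nonempty sum $\sum_i\mu_i(Pw_i,1-\|w_i\|^2)$ with $\mu_i>0$ and $w_i\in\mathcal L$. Its last coordinate vanishes exactly when all $\|w_i\|=1$, and its first part is then a nonzero element of $\mathcal T$. Hence (5) holds, and $\mathcal T=\{b\mid(b,0)\in\operatorname{cone}q(\mathcal K_F)\}$. Now apply Theorem 3 and Proposition 1. □

When $k=4$, the averaging behind (4) also removes the cone $\mathcal K$. What remains is the cone $\mathcal C_4(\mathbb R^N)$ of sums of fourth powers.

**Proposition 7.** *If $\mathcal K\subseteq\mathbb R^n$ is a product of second-order cones, then $\mathcal C_4(\mathcal K)$ is a slice of some $\mathcal C_4(\mathbb R^N)$.*

**Proof.** We have $\mathcal K\cup-\mathcal K=\{u\mid f_1(u)\ge0,\dots,f_l(u)\ge0\}$ for suitable quadratic forms $f_i$. Indeed, take the Lorentz form of each factor, together with the pairwise products of the leading coordinates of the factors. Define
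$$\psi(u):=2^{-l}\sum_{\varepsilon\in\{\pm1\}^l}\Big(u,\ \varepsilon_1\sqrt{f_1(u)},\ \dots,\ \varepsilon_l\sqrt{f_l(u)}\Big)^{\otimes4},$$
allowing complex square roots. Odd powers of the roots cancel, so $\psi$ is a real homogeneous polynomial map of degree four. Clearly $M\in\mathcal C_4(\mathcal K)$ implies $\psi[M]\in\mathcal C_4(\mathbb R^{n+l})$.

Conversely, suppose that $\psi[M]=\sum_a(u_a,z_a)^{\otimes4}$ with real vectors. The form $g(u,z):=\sum_i(z_i^2-f_i(u))^2$ vanishes at every point in the sum defining $\psi$. So $g[\psi(u)]=0$ for all $u$, and by linearity $g[\psi[M]]=0$. Hence $f_i(u_a)=(z_a)_i^2\ge0$ for all $i$ and $a$, that is, $u_a\in\mathcal K\cup-\mathcal K$. The entries of $\psi[M]$ that involve only $u$ form $M$, so $M=\sum_au_a^{\otimes4}\in\mathcal C_4(\mathcal K)$. □

Let $\operatorname{Sep}_N$ be the cone generated by the products $P\otimes Q$ of Hermitian positive semidefinite $N\times N$ matrices. Its elements of trace one are the *separable states*. We view $P\otimes Q$ as the array $(P_{ij}Q_{kl})$, so that
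$$\mathcal C_4(\mathbb R^N)\subseteq\mathcal C(\mathcal S^N_+)\subseteq\operatorname{Sep}_N.$$
The next fact is known from the study of completely symmetric states (see [6]). We include a short proof.

**Proposition 8.** *Every real symmetric 4-tensor $M$ in $\operatorname{Sep}_N$ lies in $\mathcal C_4(\mathbb R^N)$.*

**Proof.** Write $M=\sum_a\mu_aP_a\otimes Q_a$, where $\mu_a>0$ and $P_a,Q_a$ have trace one. The equalities $\sum_{i,j} M_{iijj}=\sum_{i,j} M_{ijji}=\sum_{i,j} M_{ijij}$ read
$$\sum_a\mu_a=\sum_a\mu_a\operatorname{trace}(P_aQ_a)=\sum_a\mu_a\operatorname{trace}(P_aQ_a^T).$$
For positive semidefinite $P,Q$ of trace one, $\operatorname{trace}(PQ)\le1$, with equality only if $P=Q$ has rank one. Thus $P_a=Q_a=Q_a^T=v_av_a^T$ for a real vector $v_a$, and $M=\sum_a\mu_av_a^{\otimes4}$. □

**Theorem 6.** *The following are equivalent for a set $S\subseteq\mathbb R^d$.*

1. *$S$ is closed, convex and semialgebraic.*
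2. *$S$ is a slice of $\mathcal C(\mathcal K)$ for some product $\mathcal K$ of second-order cones.*
3. *$S$ is a slice of $\mathcal C_4(\mathbb R^N)$ for some $N$.*
4. *$S$ is a slice of $\mathcal C(\mathcal S^N_+)$ for some $N$.*
5. *$S$ is a slice of $\operatorname{Sep}_N$ for some $N$.*

**Proof.** Each of these cones is generated by a compact semialgebraic subset of a hyperplane that misses the origin. It is therefore closed, convex and semialgebraic, and so are its slices. Conversely, statement 1 implies statement 2 by Proposition 6 with $k=2$. It implies statement 3 by Proposition 6 with $k=4$ and Proposition 7. Finally, Proposition 8 shows that $\mathcal C_4(\mathbb R^N)$ is a slice of both $\mathcal C(\mathcal S^N_+)$ and $\operatorname{Sep}_N$. □

**Corollary 3.** *Every nonempty compact convex semialgebraic set $S$ is affinely isomorphic to the intersection of an affine subspace with the set of separable states on $\mathbb C^N\otimes\mathbb C^N$, for some $N$.*

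**Proof.** Write $S=\{x\in H\mid A(x)\in\operatorname{Sep}_{N-1}\}$. The map $A$ is injective on $H$, since $S$ would otherwise contain a line. Choose $c>\max_{x\in S}\operatorname{trace}A(x)$, let $E=e_Ne_N^T$, and pad $A(x)$ with zeros. Then
$$c^{-1}\big(A(x)+(c-\operatorname{trace}A(x))\,E\otimes E\big)$$
has trace one and is separable for $x\in S$. Conversely, if it is separable for some $x\in H$, then compressing both factors to $\mathbb C^{N-1}$ shows that $x\in S$. □

## 5. Additional remarks

The term "copositive program" is commonly used for problems over either $\mathcal C(\mathbb R^n_+)$ or its dual, the copositive cone. For our question, the distinction matters. The following argument extends the real-zero obstruction of [10].

**Proposition 9.** *The set $S=\{x\in\mathbb R^2\mid x_1^4+x_2^4\le1\}$ has a bounded lift over a copositive cone, but it is not a slice of any copositive cone.*

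**Proof.** The constraints $x_i^2\le z_i$ and $z_1^2+z_2^2\le1$ give a bounded semidefinite lift. This is also a copositive lift, because $X\succeq0$ if and only if $(I,-I)^TX(I,-I)$ is copositive.

Suppose that $S$ is the set where $A(x)=A_0+x_1A_1+x_2A_2$ is copositive. Apply Proposition 5 to the orthant and $q(w):=(w^TA_iw)_{i=0,1,2}$. It follows that $S$ is defined by
$$\langle d,(1,x)\rangle\ge0\quad(d\in D),\qquad w^TA(x)w\ge0\quad(w\in Z',\ \|w\|=1).$$
None of these affine functions of $x$ is identically zero, so all are positive at the interior point $0$. By compactness, one of them vanishes at each boundary point of $S$. The set $D$ accounts for only finitely many boundary points.

For any other boundary point $x$, choose a face $G$ of a cone of $Z'$, of smallest dimension, that contains some $w\neq0$ with $w^TA(x)w=0$. Then $w$ is in the relative interior of $G$, so the restriction $A_G(x)$ of $A(x)$ to the span of $G$ is positive semidefinite. Its kernel is spanned by $w$, since a larger kernel would contain a nonzero point of a proper face of $G$. As $w^TA_0w>0$, the matrix $A_G(a)$ is positive definite at the interior point $a=(1-\epsilon)x$ for small $\epsilon>0$.

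Some $G$ occurs for infinitely many $x$. By Bézout's theorem, the irreducible polynomial $1-x_1^4-x_2^4$ then divides $\det A_G(x)$. Since $A_G(a)$ is positive definite, $\tau\mapsto\det A_G(a+\tau e_1)$ has only real roots. But $1-(a_1+\tau)^4-a_2^4$ has two nonreal roots, a contradiction. □

Theorem 5 also fails for the doubly nonnegative relaxation $\mathcal D(\mathbb R^n_+)$ discussed in [5]. The set in Proposition 9 is a shadow of such a cone, through the map at the end of Section 3. It is not a slice of one, because $\mathcal D(\mathbb R^n_+)$ is itself a slice of a semidefinite cone.

Two questions about size remain open. The recursion in Proposition 5 may create exponentially many cones, and we do not know whether Theorem 5 holds with $N$ polynomial in $n$. We also do not know whether the order $n^k$ in Theorem 3 is optimal for $k>2$.
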